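# Learning Polytopes from Interior Points in Quasi-Polynomial Time Using a Tensor Power Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns any polytope with $m$ facets in $\mathbb R^d$ from uniform samples, to total variation error $\epsilon$, in time $\exp(\mathrm{polylog}(dm/\epsilon))$. No assumption is made on the shape of the polytope. The same guarantee holds when Lebesgue measure is replaced by an arbitrary unknown log-concave measure. In particular, intersections of $m$ halfspaces are PAC learnable under every log-concave distribution in time quasi-polynomial in $d$, $m$ and $1/\epsilon$ simultaneously. To our knowledge, such a bound was not known even for the Gaussian distribution. The algorithm whitens the data, computes a minimum-norm tensor by convex programming, and takes one tensor power step to approximate a facet normal. It then repeats these steps on a cap around that facet. For an unknown log-concave measure, we also show that statistical query algorithms need quasi-polynomial complexity to learn from interior points.

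## 1 Introduction

Reconstructing a convex body from random points inside it is a basic problem in unsupervised learning, with special cases in independent component analysis, spectral unmixing and topic modeling. General convex bodies in $\mathbb R^d$ require $2^{\Omega(\sqrt d)}$ samples [16]. For polytopes with polynomially many facets, polynomially many samples suffice, and the difficulty is computational.

Frieze, Jerrum and Kannan [15] gave an efficient algorithm for parallelepipeds and asked which other bodies can be learned. Anderson, Goyal and Rademacher [2] solved the case of simplices. Both algorithms whiten the data and then decompose a moment tensor whose form is known in advance. A general polytope has no such moment formula, and its learnability has remained open. The supervised counterpart, learning intersections of halfspaces under a Gaussian or log-concave distribution, has a similarly long history [7, 21, 30, 31].

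The **goal** of this work is: **(1)** to find an approximate facet normal without knowing the form of the moments; and **(2)** to refine it enough to separate facets that are nearly parallel. Figure 1 shows how the steps fit together.

```
samples -> whiten -> minimum-norm tensor -> power step -> cap -> facet normal
             ^                                             |
             +------------ keep points in the cap ---------+
```
**Figure 1:** The flow that recovers one facet.

For **goal (1)**, we use the fact that a facet normal is a *narrow* direction: the whitened data is bounded on one side of it. We relax the set of narrow directions to a convex set of tensors. Each feasible tensor defines a seminorm, and log-concavity forces this seminorm to be small on a typical Gaussian vector. It follows that the feasible tensor of least norm correlates with every narrow direction. A power step from a random start then finds any given one with inverse quasi-polynomial probability.

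For **goal (2)**, we keep only the samples in a cap around the approximate facet. These samples are again log-concave. Whitening them magnifies the remaining error, so the same step applies again and halves the thickness of the cap.

**Comparison with earlier algorithms.** The table lists running times for $m$ facets and error $\epsilon$.

| Work | Data | Distribution | Time |
|---|---|---|---|
| [15], [2] | interior points | uniform on a parallelepiped or simplex | $\mathrm{poly}(d/\epsilon)$ |
| [30] | labeled | log-concave | $(d/\epsilon)^{O(m)}$ |
| [21] | labeled | Gaussian | $d^{O(\log m/\epsilon^2)}$ |
| [28] | labeled | any, with a margin | subexponential in $d$ |
| This work | interior points | uniform or any log-concave | $\exp(O(\log^{17}(dm/\epsilon)))$ |

The earlier algorithms are faster for constant $m$, and for Gaussian data with constant $\epsilon$. When $m$ and $1/\epsilon$ are both polynomial in $d$, none of their bounds is quasi-polynomial for general polytopes.

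**Summary of Contributions**

**(1)** We learn arbitrary polytopes from uniform samples in quasi-polynomial time (Corollary 4).

**(2)** We PAC learn intersections of halfspaces under any unknown log-concave distribution in quasi-polynomial time (Corollary 5).

**(3)** Both results follow from a single theorem, which uses only interior points and gives error relative to the mass of the polyhedron (Theorem 3).

**(4)** In the generality of that theorem, we prove a statistical query lower bound of $d^{\Omega(\log(1/\epsilon))}$ (Theorem 11).

We do not obtain polynomial time in (1) or (2), and the lower bound does not rule it out for those two cases.

## 2 Related Work

Nguyen and Regev [27] learned parallelepipeds in order to attack lattice signatures. The sample complexity of simplices is studied in [26], and with noise in [29]. Gravin et al. [17] reconstruct a polytope from exact moments whose order grows with the number of vertices. That number can be exponential in $d$ even when $m=2d$.

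Intersections of halfspaces are cryptographically hard to learn under arbitrary distributions [22]. Blum and Kannan [7] handled a constant number of halfspaces on the ball. Vempala treated log-concave distributions [30] and reduced the Gaussian case to $m$ dimensions by PCA [31]. Klivans, O'Donnell and Servedio [21] approximate the target by a polynomial, whose degree must grow polynomially in $1/\epsilon$. Algorithms for Gaussians truncated to a general unknown set [23, 24] have the same dependence. We use polynomials only to locate a facet roughly, so polylogarithmic degree suffices.

Several of our ingredients have earlier sources. Whitening followed by tensor power iteration is standard for latent variable models [1]. Minimizing the norm of a pseudo-moment in order to cover all solutions comes from list-decodable regression [19, 32], and Gaussian rounding of pseudo-moments appears in [4]. Localizing near a candidate hyperplane is a standard method for one halfspace [3]. Closest in spirit, Diakonikolas, Ren and Zarifis [10] combine localization with low-degree moments to learn one halfspace under the Gaussian with one-sided label noise.

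Our geometric input is the Gaussian comparison of Bizeul and Klartag [6], which reverses an inequality of Eldan and Lehec [13]. We prove the version we need by their method, using Eldan's stochastic localization [12] and Klartag's Poincaré inequality [20]. The lower bound uses the hidden-direction method of [9].

## 3 Preliminaries and Notations

We assume $d\ge2$ and $0<\epsilon\le1/2$. The letters $c,C$ denote positive absolute constants, $|x|$ is the Euclidean norm, and $g$ is a standard Gaussian vector with law $\gamma$. A log-concave measure is one with a log-concave density on $\mathbb R^d$. For a convex set $K$ with $0$ in its interior, $\|x\|_K=\inf\{\lambda>0:x\in\lambda K\}$. This gauge need not be symmetric. Running times count real arithmetic operations, with symmetric eigendecomposition at polynomial cost. Standard facts (F1)–(F6) are listed in Appendix E.

**Definition 1 (Whitened distribution).** A log-concave random vector $Z$ is *whitened* if $|\mathbb EZ|\le1/10$ and $I/2\preceq\mathrm{Cov}(Z)\preceq2I$.

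To *whiten* a log-concave distribution, we compute the mean $\hat x$ and covariance $\hat\Sigma$ of $Cd^2$ samples and apply $x\mapsto\hat\Sigma^{-1/2}(x-\hat x)$. This succeeds with probability $0.99$ by (F4). For whitened $Z$ and a unit vector $a$, fact (F2) gives

$$\mathbb P\big(|\langle a,Z\rangle|>1.5u\big)\le e^{1-u}\quad(u\ge0),\qquad\text{and the density of }\langle a,Z\rangle\text{ is at most }\sqrt2.\tag{1}$$

**Definition 2 (Pseudo-expectation).** For even $D$, a degree-$D$ pseudo-expectation on the sphere is a linear functional $\tilde{\mathbb E}$ on polynomials in $y\in\mathbb R^d$ of degree at most $D$ such that

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le D/2$;
- $\tilde{\mathbb E}[(|y|^2-1)q]=0$ whenever $\deg q\le D-2$.

Evaluation at a unit vector is an example.

## 4 Learning a Polyhedron from Interior Points

**Problem Statement.** Let $\nu$ be an unknown log-concave measure, possibly of infinite mass. Let $P$ be an unknown intersection of at most $m$ closed halfspaces, with $0<\nu(P)<\infty$. The learner receives $m$, $\epsilon$ and independent samples from $\mu=\nu(\,\cdot\,\cap P)/\nu(P)$. It must output a set $Q$ with

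$$\nu(P\,\triangle\,Q)\le\epsilon\,\nu(P).\tag{2}$$

**Theorem 3 (Main theorem).** Procedure 3 uses $\exp(O(\log^{17}(dm/\epsilon)))$ samples and time. With probability at least $0.97$, it outputs a polytope $Q$ satisfying (2).

**Corollary 4 (Uniform samples).** Every full-dimensional polytope with at most $m$ facets can be learned from uniform samples to total variation distance $\epsilon$, with the same time bound and success probability.

**Corollary 5 (Labeled samples).** Under any unknown log-concave distribution, intersections of $m$ halfspaces can be PAC learned to error $\epsilon$, with probability $0.9$, in time $\exp(O(\log^{17}(dm/\epsilon)))$.

The proofs are in Appendix B. The output may have quasi-polynomially many facets. We have not optimized the exponent.

## 5 Narrow Directions of a Whitened Distribution

Let $Z$ be whitened and let $B\ge3$. A unit vector $a$ is *$B$-narrow* if $\langle a,Z\rangle\le B$ almost surely. This section shows how to find such directions. Lemma 6 is proved in Appendix D, and the other statements in Appendix A.

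The first lemma transfers information from the data to the Gaussian measure.

**Lemma 6 (Gaussian comparison, after [6]).** If $K$ is closed and convex and $\mathbb P(Z\in K)\ge0.99$, then $0$ is interior to $K$ and $\mathbb E\|g\|_K\le C\log d$.

A narrow direction may have an exponential tail on its other side, as happens for the simplex. We therefore test narrowness with a convex polynomial that grows slowly on that side.

**Lemma 7 (One-sided penalty).** For even $t\ge4$ there is an explicit polynomial $\psi$ of degree at most $t^2$ such that:

1. $\psi''$ is a square, $\psi\ge0$ and $\psi(0)=0$;
2. $\psi(u)+\psi(-u)\ge u^t$ for all real $u$;
3. $\mathbb E\,\psi(\langle a,Z\rangle)\le(4B)^t$ for every $B$-narrow $a$.

---
**Procedure 1: Narrow direction**

**Input:** samples of $Z$; parameters $B\ge3$ and $\eta\in(0,1)$.

1. Set $\omega=C_0B\log d$, with $C_0$ from Lemma 8. Let $t$ be the least even integer with $t\ge900\,\omega^2/\eta^4$. Set $D=t^2$ and $N=(d+1)^D$.
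2. Draw $n=CN$ samples $z_1,\dots,z_n$.
3. Write $\mathcal T=\tilde{\mathbb E}\,y^{\otimes t}$. Minimize $\|\mathcal T\|_F^2$, to additive accuracy $4^{-2t-1}$, over degree-$D$ pseudo-expectations satisfying
$$\frac1n\sum_{i=1}^n\tilde{\mathbb E}\,\psi(\langle y,z_i\rangle)\le\Gamma:=20(4B)^t.\tag{3}$$
4. Draw $g$ and return the unit vector in the direction of $\mathcal T(I,g,\dots,g)=\tilde{\mathbb E}[\langle y,g\rangle^{t-1}y]$.

Step 3 is run for $\mathrm{poly}(N)$ operations. If it finds no feasible point, or if step 4 gives zero, return any unit vector.

---

**Lemma 8 (Every feasible tensor has large norm).** There is an absolute constant $C_0\ge1$ such that, with probability at least $0.9$ over the sample, every pseudo-expectation satisfying (3) has the following properties.

1. $\|x\|_{\mathcal T}:=\langle\mathcal T,x^{\otimes t}\rangle^{1/t}$ is a seminorm, and $\|x\|_{\mathcal T}\le|x|$.
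2. $\mathbb E\|g\|_{\mathcal T}\le\omega$.
3. $\|\mathcal T\|_F\ge(1-3\omega/\sqrt t)^t$.

**Theorem 9 (One power step finds any narrow direction).** Procedure 1 runs in time $\mathrm{poly}(N)$. For each fixed $B$-narrow $a$, its output $v$ satisfies $|v-a|\le\eta$ with probability at least $e^{-2t}$.

**Remark.** The order $t$ is polynomial in $1/\eta$. Within quasi-polynomial time, Theorem 9 therefore gives only inverse polylogarithmic accuracy. The next section improves this to inverse polynomial accuracy.

## 6 End-to-End Algorithm

### 6.1 Refining a Facet by Repeated Whitening

Let $\mu$ be whitened and let $0<p\le h\le1/2$. Consider an inequality $\langle a,x\rangle\le b$ with $|a|=1$ that holds $\mu$-almost surely. We call it *heavy* if $\mu(\langle a,x\rangle\ge b-h)\ge p$, and *light* otherwise.

---
**Procedure 2: Facet normal**

**Input:** samples of $\mu$; parameters $h,p$.

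1. Set $\Lambda=2\log(2d/p)$, $B=2\Lambda$, $\eta=1/(100\Lambda)$ and $R_{\max}=\lceil\log_2(1/h)\rceil$.
2. Draw $R$ uniformly from $\{0,\dots,R_{\max}\}$ and set $\Omega_0=\mathbb R^d$.
3. For $r=0,\dots,R-1$:
   - Compute a whitening map $A$ for $\mu_r=\mu(\cdot\mid\Omega_r)$.
   - Run Procedure 1 on the image of $\mu_r$ under $A$, obtaining $v$.
   - Draw $\theta$ uniformly from $[-B,B]$ and set $\Omega_{r+1}=\Omega_r\cap\{x:\langle v,A(x)\rangle\ge\theta\}$.
4. Compute the covariance of $Cd^2$ samples of $\mu_R$. Return a unit eigenvector for its least eigenvalue, with a random sign.

All samples are fresh and are obtained by rejection. If a batch of $n$ samples needs more than $200n/p$ draws, stop and return any unit vector.

---

**Theorem 10 (Recovery of a heavy facet).** Procedure 2 runs in time $\exp(O(\Lambda^{17}))$. For each fixed heavy inequality $\langle a,x\rangle\le b$, its output is within $C_1h^2/p$ of $a$ with probability at least $\exp(-C_2\Lambda^9)$. Here $C_1,C_2\ge1$ are absolute constants.

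The proof is in Appendix B.

### 6.2 Assembling the Polytope

Most runs of Procedure 2 return a useless direction. This does no harm, because we move every candidate halfspace outward until it contains the data.

---
**Procedure 3: Learning a polyhedron**

1. Whiten $\mu$ and work in the new coordinates.
2. Set $\rho=\sqrt{30d/\epsilon}$, $\mathcal B=[-\rho,\rho]^d$ and $\Delta=2\rho\sqrt d$. Set
$$w=\frac{\epsilon}{40m\Delta},\qquad h=\frac{w^2}{2C_1},\qquad p=wh.$$
3. Run Procedure 2 independently $\lceil e^{C_2\Lambda^9}\log(100m)\rceil$ times. Let $V$ be the set of outputs.
4. Draw $\lceil1000|V|/\epsilon\rceil$ fresh samples. For $v\in V$, let $b_v$ be the largest value of $\langle v,x\rangle$ over those samples that lie in $\mathcal B$.
5. Return $Q=\mathcal B\cap\bigcap_{v\in V}\{x:\langle v,x\rangle\le b_v\}$ in the original coordinates.

---

### 6.3 Necessity of Quasi-Polynomial Complexity

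A statistical query algorithm [18] accesses $\mu$ by submitting functions $\phi:\mathbb R^d\to[-1,1]$. It receives $\mathbb E_\mu\phi$ up to an additive tolerance.

**Theorem 11 (Lower bound).** Let $d$ be sufficiently large and $e^{-d^{1/3}}\le\epsilon\le c$. Suppose a statistical query algorithm achieves (2) with probability $2/3$ on every instance with $m=1$. Then it uses a query of tolerance at most $d^{-c\log(1/\epsilon)}$, or it makes at least $e^{c\sqrt d}$ queries.

The proof is in Appendix C.

## 7 Conclusion

We have shown that polyhedra can be learned from interior points under any log-concave measure, in time quasi-polynomial in the dimension, the number of facets and the inverse error. In this generality, statistical query algorithms cannot achieve polynomial complexity. The hard instances use an unknown background measure and no negative examples. Polynomial time thus remains open for uniform samples and for labeled samples.

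# Appendix

## A. Proofs for Narrow Directions

### A.1 Proof for Lemma 7 (one-sided penalty)

Let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$. Define

$$\pi(u)=B\Big(\mathsf T_t\Big(1+\frac u{Bt^2}\Big)-1\Big),\qquad\psi''=t(t-1)\pi^{t-2},\qquad\psi(0)=\psi'(0)=0.$$

The degree of $\psi$ is $t(t-2)+2\le t^2$. Since $t$ is even, property 1 holds.

On $[1,\infty)$ the polynomial $\mathsf T_t$ is convex, with $\mathsf T_t(1)=1$ and $\mathsf T_t'(1)=t^2$. Thus $\pi(u)\ge u$ and $\psi(u)\ge u^t$ for $u\ge0$. Together with $\psi\ge0$, this gives property 2.

For $0\le u\le B$, the inequality $\cosh x\ge1+x^2/2$ gives $\mathsf T_t(1+t^{-2})\le\cosh\sqrt2<3$, so $0\le\pi(u)\le2B$. For $u<0$, put $z=|u|/(Bt^2)$. Then $|\mathsf T_t(1-z)|$ is at most $1$ if $z\le2$, and at most $(2(z-1))^t\le e^{tz}$ otherwise. Hence

$$|\pi(u)|\le2B\,e^{|u|/(Bt)}\qquad\text{for all }u\le B.$$

Integrating twice gives $\psi(u)\le\frac{t^2}4(2B)^te^{|u|/B}$ for $u\le B$.

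By (1), $|\langle a,Z\rangle|$ is stochastically dominated by $1.5(1+E)$, where $E$ is a standard exponential variable. Since $B\ge3$, we get $\mathbb Ee^{|\langle a,Z\rangle|/B}\le2\sqrt e<4$. For $B$-narrow $a$ it follows that $\mathbb E\psi(\langle a,Z\rangle)\le t^2(2B)^t\le(4B)^t$. ∎

### A.2 Proof for Lemma 8 (feasible tensors)

Polynomials of degree at most $D$ form a space of dimension at most $N$. Their sublevel sets therefore have VC dimension at most $N$ [11]. With $n=CN$ samples and probability $0.9$, the empirical and true probabilities of all these sets differ by at most $0.005$ [8]. Assume this event. Fix a feasible $\tilde{\mathbb E}$ and set

$$f(x)=\tilde{\mathbb E}\langle y,x\rangle^t,\qquad F(x)=\tilde{\mathbb E}\,\psi(\langle y,x\rangle).$$

**Property 1.** The second derivatives of $f$ and $F$ in a direction $v$ are

$$t(t-1)\,\tilde{\mathbb E}\big[\langle y,x\rangle^{t-2}\langle y,v\rangle^2\big]\qquad\text{and}\qquad\tilde{\mathbb E}\big[\psi''(\langle y,x\rangle)\langle y,v\rangle^2\big].$$

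Both are pseudo-expectations of squares, so $f$ and $F$ are convex. The function $f$ is also nonnegative, even and homogeneous of degree $t$. Thus $f^{1/t}$ is the gauge of the symmetric convex set $\{f\le1\}$, and is a seminorm.

By Lagrange's identity, $|x|^2|y|^2-\langle x,y\rangle^2$ is a sum of squares in $y$. Hence so is

$$|x|^t|y|^t-\langle x,y\rangle^t=\big(|x|^2|y|^2-\langle x,y\rangle^2\big)\sum_{j=0}^{t/2-1}(|x|^2|y|^2)^j\langle x,y\rangle^{t-2-2j}.$$

Since $\tilde{\mathbb E}|y|^t=1$, we obtain $f(x)\le|x|^t$.

**Property 2.** Nonnegative univariate polynomials are sums of squares. Lemma 7 therefore gives

$$F(x)\ge0,\qquad f(x)\le F(x)+F(-x).$$

Let $K=\{F\le200\Gamma\}$, a closed convex set. By (3) and Markov's inequality, it contains at least a $0.995$ fraction of the sample. Thus $\mathbb P(Z\in K)\ge0.99$, and Lemma 6 applies.

If both $x$ and $-x$ lie in $K$, then $f(x)\le400\Gamma\le(40B)^t$. By homogeneity,

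$$\|x\|_{\mathcal T}\le40B\big(\|x\|_K+\|-x\|_K\big).$$

Taking Gaussian expectations proves property 2, with $C_0$ independent of $t$.

**Property 3.** Let $L=\max_{|x|=1}\|x\|_{\mathcal T}$, the Lipschitz constant of the seminorm. Gaussian concentration [8] gives $\mathbb P(\|g\|_{\mathcal T}>\omega+Lu)\le e^{-u^2/2}$. Also $\int_0^\infty tu^{t-1}e^{-u^2/2}\,du=t!!$. By Minkowski's inequality,

$$\big(\mathbb E\|g\|_{\mathcal T}^t\big)^{1/t}\le\omega+L\,(t!!)^{1/t}.$$

The moment on the left is known exactly:

$$\mathbb E\|g\|_{\mathcal T}^t=\tilde{\mathbb E}\,\mathbb E\langle y,g\rangle^t=(t-1)!!\ge t!!/t.$$

Using $t!!\ge(t/e)^{t/2}$ and $\omega\ge1$, we conclude that

$$L\ge t^{-1/t}-\omega\sqrt{e/t}\ge1-3\omega/\sqrt t.$$

Finally, $\|\mathcal T\|_F\ge L^t$ by Cauchy–Schwarz. ∎

### A.3 Proof for Theorem 9 (power step)

Consider three events:

- the conclusion of Lemma 8 holds;
- $\frac1n\sum_i\psi(\langle a,z_i\rangle)\le\Gamma/2$;
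- $\max_i|z_i|\le n$.

Each has probability at least $0.9$. For the last two, use Markov's inequality with Lemma 7 and with $\mathbb E|Z|^2\le3d$. Assume all three. In particular, evaluation at $a$ is feasible.

**Solving the program.** All monomials have pseudo-expectation in $[-1,1]$, and an eigendecomposition gives a separation oracle. It remains to find a ball inside the feasible set, relative to the affine space defined by the equalities in Definition 2.

The uniform measure on the sphere has rational moments of bit length $\mathrm{poly}(N)$. The kernel of its moment matrix consists of the multiples of $|y|^2-1$, and these lie in the kernel throughout the affine space. So a ball of radius $2^{-\mathrm{poly}(N)}$ around it consists of pseudo-expectations.

Evaluation at $a$ satisfies (3) with slack $\Gamma/2$, and the coefficients of (3) are at most $2^{\mathrm{poly}(N)}$. Shrinking the ball toward evaluation at $a$ gives a feasible ball of radius $2^{-\mathrm{poly}(N)}$. The ellipsoid method [5] therefore returns a feasible point of the required accuracy in $\mathrm{poly}(N)$ operations.

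**The solution correlates with $a$.** Put $\kappa=3\omega/\sqrt t\le\eta^2/10$. Let $\mathcal T^*$ be the exact minimizer and $\mathcal T$ the computed tensor. By convexity, every feasible tensor $\mathcal S$ satisfies $\langle\mathcal T^*,\mathcal S\rangle\ge\|\mathcal T^*\|_F^2$.

Taking $\mathcal S=a^{\otimes t}$ and using Lemma 8 gives $\langle\mathcal T^*,a^{\otimes t}\rangle\ge(1-\kappa)^{2t}$. Taking $\mathcal S=\mathcal T$ gives

$$\|\mathcal T-\mathcal T^*\|_F^2\le\|\mathcal T\|_F^2-\|\mathcal T^*\|_F^2\le4^{-2t-1}.$$

Hence $\langle\mathcal T,a^{\otimes t}\rangle\ge\frac12(1-\kappa)^{2t}$, and so $\|a\|_{\mathcal T}\ge1-3\kappa$.

**Rounding.** Write $g=\xi a+g_\perp$, where $\xi$ is standard normal and independent of $g_\perp$. Jensen's inequality gives $\mathbb E\|g_\perp\|_{\mathcal T}\le\mathbb E\|g\|_{\mathcal T}\le\omega$. With probability at least $e^{-t}/2$, we therefore have

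$$\xi\ge\sqrt t\qquad\text{and}\qquad\|g_\perp\|_{\mathcal T}\le2\omega.$$

On this event $\|g\|_{\mathcal T}>0$. Let $u$ be the gradient of the seminorm at $g$. It is a positive multiple of $\mathcal T(I,g,\dots,g)$. It satisfies $\langle u,g\rangle=\|g\|_{\mathcal T}$ and $\langle u,x\rangle\le\|x\|_{\mathcal T}$ for all $x$, so $|u|\le1$. Moreover,

$$\xi\langle u,a\rangle=\|g\|_{\mathcal T}-\langle u,g_\perp\rangle\ge\xi\|a\|_{\mathcal T}-2\|g_\perp\|_{\mathcal T}.$$

Thus $\langle u,a\rangle\ge1-3\kappa-4\omega/\sqrt t\ge1-5\kappa$. The same bound holds for $v=u/|u|$, so $|v-a|^2\le10\kappa\le\eta^2$. The total probability is at least $0.35\,e^{-t}\ge e^{-2t}$. ∎

## B. Proofs for the End-to-End Algorithm

### B.1 Proof for Theorem 10 (heavy facets)

We have $t=O(B^2\eta^{-4}\log^2d)=O(\Lambda^8)$, so $N=\exp(O(\Lambda^{17}))$. There are $O(\Lambda)$ rounds, which gives the running time. We will use

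$$\Lambda\ge4,\qquad e^{1-\Lambda}\le p^2/2,\qquad R_{\max}\le1/p.$$

Let $\ell(x)=b-\langle a,x\rangle$, which is nonnegative almost surely. Let $S=\{\ell\le h\}$, and let $\sigma_r$ be the standard deviation of $\ell$ under $\mu_r$. Call $\Omega_r$ *good* if

$$\mu(S\setminus\Omega_r)\le rp^2/2\qquad\text{and}\qquad\sigma_r\le\sqrt2\cdot2^{-r}.$$

The set $\Omega_0$ is good. For $r\le R_{\max}$, a good set has $\mu(S\cap\Omega_r)\ge p/2$. Each batch from it is then collected in time with probability at least $0.99$, independently of the accepted points. The measure $\mu_r$ is log-concave because $\Omega_r$ is convex.

**One round.** Suppose $\Omega_r$ is good and $\sigma_r>4h$. This forces $r<R_{\max}$. We show that $\Omega_{r+1}$ is good with conditional probability at least $ce^{-2t}/\Lambda$.

Assume that whitening succeeds. In the coordinates $z=A(x)$, write

$$\ell=s\,(b'-\langle a',z\rangle),\qquad|a'|=1,\qquad\sigma_r/\sqrt2\le s\le\sqrt2\,\sigma_r.$$

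Then $h/s<1$. Since $\langle a',z\rangle\le b'$ almost surely, $b'\ge-1/10$. The event $\langle a',z\rangle\ge b'-h/s$ has $\mu_r$-probability at least $p/2>e^{1-\Lambda}$. By (1), $b'\le1.5\Lambda+1\le B$. So $a'$ is $B$-narrow.

By Theorem 9, $|v-a'|\le\eta$ with probability at least $e^{-2t}$. Independently, with probability $1/(400\Lambda)$,

$$b'-h/s-3\eta\Lambda\le\theta\le b'-h/s-2\eta\Lambda.\tag{4}$$

Assume both events and set $\zeta=\langle v-a',z\rangle$. By (1), $\mu_r(|\zeta|>2\eta u)\le e^{1-u}$.

Every point of $S\cap\Omega_r$ with $\zeta\ge-2\eta\Lambda$ lies in $\Omega_{r+1}$, by the upper bound in (4). The mass lost from $S$ is therefore at most $e^{1-\Lambda}\le p^2/2$. This is the first condition for goodness.

In particular, $\mu_r(\Omega_{r+1})\ge p/2$. Hence $\mu_{r+1}(|\zeta|>2\eta(\Lambda+u))\le e^{-u}$ for $u\ge0$, and

$$(\mathbb E_{\mu_{r+1}}\zeta^2)^{1/2}\le2\eta(\Lambda+\sqrt2)\le4\eta\Lambda.$$

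On $\Omega_{r+1}$, the lower bound in (4) gives $0\le\ell\le h+s(3\eta\Lambda+\zeta)$ almost surely. Therefore

$$\sigma_{r+1}\le(\mathbb E_{\mu_{r+1}}\ell^2)^{1/2}\le h+7\eta\Lambda s\le\frac{\sigma_r}4+\frac{\sigma_r}{10}\le\frac{\sigma_r}2.$$

This is the second condition.

**Stopping.** Imagine running all $R_{\max}$ rounds. With probability at least $(ce^{-2t}/\Lambda)^{R_{\max}}$, we reach a good $\Omega_r$ with $\sigma_r\le4h$. The independent choice $R$ equals the first such $r$ with probability $1/(R_{\max}+1)$. The product of these probabilities is $\exp(-O(\Lambda^9))$.

**Reading off the normal.** Suppose $\Omega_R$ is good and $\sigma_R\le4h$. By (F4), with probability $0.99$ the empirical and true covariances of $\mu_R$ are within a factor $2$ of each other. The output $v$ then satisfies $\mathrm{Var}_{\mu_R}\langle v,x\rangle\le4\sigma_R^2\le(8h)^2$.

By Chebyshev's inequality, with $\mu_R$-probability at least $1/2$, the values $\langle a,x\rangle$ and $\langle v,x\rangle$ lie in fixed intervals of lengths $16h$ and $32h$. This event has $\mu$-probability at least $p/4$.

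Let $\varphi$ be the angle between the lines spanned by $a$ and $v$. If $\varphi>0$, the event describes a parallelogram of area $512h^2/\sin\varphi$ in their span. The marginal of $\mu$ on that plane has density at most $C$, by (F2). So $\sin\varphi\le Ch^2/p$. With probability $1/2$ the sign is correct, and then $|v-a|\le\sqrt2\sin\varphi$. ∎

### B.2 Proof for Theorem 3 (main theorem)

The measure $\mu$ is log-concave, and (2) is invariant under affine changes of coordinates. Assume that step 1 succeeds, which has probability $0.99$. Since $\Lambda=O(\log(dm/\epsilon))$, Theorem 10 gives the running time.

**The output covers most of $P$.** We have $\mu(\mathcal B^c)\le3d/\rho^2=\epsilon/10$. Let $n'$ be the sample size in step 4. By exchangeability, a fresh point lies in $\mathcal B$ and violates the constraint for a given $v$ with probability at most $1/(n'+1)$. Thus $\mathbb E\,\mu(\mathcal B\setminus Q)\le\epsilon/1000$. With probability $0.99$,

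$$\nu(P\setminus Q)\le\tfrac\epsilon5\,\nu(P).\tag{5}$$

**The output nearly satisfies each heavy inequality.** Write $P=\bigcap_j\{\langle a_j,x\rangle\le b_j\}$ with $|a_j|=1$. By Theorem 10 and a union bound, with probability $0.99$ every heavy $a_j$ is within $C_1h^2/p=w/2$ of some $v\in V$.

All points of $\mathcal B$ have norm at most $\Delta/2$, and all samples lie in $P$. Hence $b_v\le b_j+w\Delta/4$, and every $x\in Q$ satisfies

$$\langle a_j,x\rangle\le b_j+w\Delta/2.$$

For a light inequality we use only $b_j\ge-1/10$, which holds because the mean of $\mu$ lies in $P$. It gives $\langle a_j,x\rangle\le b_j+\Delta$ on all of $\mathcal B$.

**The output adds little mass.** Set $c_j=w/2$ for heavy inequalities and $c_j=1$ for light ones. For real $\lambda$, define

$$P_\lambda=\mathcal B\cap\bigcap_j\{\langle a_j,x\rangle\le b_j+\lambda c_j\},\qquad G(\lambda)=\nu(P_\lambda).$$

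We have just shown that $Q\subseteq P_\Delta$. Also $P_0=P\cap\mathcal B$, so $\nu(P)/2\le G(0)\le\nu(P)$. The set $\{(x,\lambda):x\in P_\lambda\}$ is convex, so $G$ is log-concave by (F1).

Passing from $P_0$ to $P_{-h}$ removes $\mu$-mass at most $p$ for each light inequality, by definition. For each heavy inequality it removes at most $\sqrt2\,wh/2\le p$, by (1). Therefore

$$G(-h)\ge(1-2mp)\,G(0)\ge e^{-4mp}\,G(0).$$

Concavity of $\log G$ now gives

$$G(\Delta)\le G(0)\Big(\frac{G(0)}{G(-h)}\Big)^{\Delta/h}\le G(0)\,e^{4mw\Delta}=G(0)\,e^{\epsilon/10}.$$

Thus $\nu(Q\setminus P)\le G(\Delta)-G(0)\le\frac\epsilon5\nu(P)$. Together with (5), this proves (2) with probability at least $0.97$. ∎

### B.3 Proofs for Corollaries 4 and 5

For Corollary 4, take $\nu$ to be Lebesgue measure. The total variation distance between the uniform distributions on $P$ and $Q$ is at most $\mathrm{vol}(P\triangle Q)/\mathrm{vol}(P)$.

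For Corollary 5, let $\nu$ be the distribution of the examples and let $n$ be the sample bound of Theorem 3. Draw $\lceil100n/\epsilon\rceil$ labeled examples. If at least $n$ are positive, run Procedure 3 on the first $n$ of them. Otherwise output the empty set. The empty set is a valid answer when $\nu(P)\le\epsilon$. When $\nu(P)>\epsilon$, too few positive examples occur with probability at most $0.01$. ∎

## C. Proof for Theorem 11 (Lower Bound)

**A log-concave edge with Gaussian moments.** Let $\xi$ be standard normal. Choose $B$ with $\mathbb P(\xi>B)=3\epsilon$, and put $k=\lfloor B^2/200\rfloor=\Theta(\log(1/\epsilon))$. Since $\epsilon\le c$, we may assume that $B$ is large.

Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-B/4,B/4]$ and to $0$ outside $[-B/2,B/2]$, with $|\chi'|,|\chi''|\le C$.

For a polynomial $r$ of degree at most $k$ with $\mathbb Er(\xi)^2=1$, Cauchy–Schwarz and Gaussian hypercontractivity give

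$$\mathbb E[(1-\chi)r^2]\le3^k\,\mathbb P(|\xi|>B/4)^{1/2}\le1/2.$$

So the matrix $(\mathbb E[\chi H_iH_j])_{i,j\le k}$ is at least $I/2$. We can therefore choose $q=\chi\sum_{j\le k}\beta_jH_j$ such that

$$J(u):=q(u)-\mathbf 1\{u>B\}$$

is orthogonal to $H_0,\dots,H_k$. By Bessel's inequality, $|\beta|\le2\,\mathbb P(\xi>B)^{1/2}\le2e^{-B^2/4}$.

Cramér's bound $|H_j(u)|\le Ce^{u^2/4}$ and the identity $H_j'=\sqrt jH_{j-1}$ now give

$$|q|,|q'|,|q''|\le C(k+1)^2e^{-3B^2/16}\le1/10.$$

It follows that $e^{-u^2/2}(1+q(u))$ is log-concave and that $\mathbb EJ(\xi)^2\le1$.

For a unit vector $a$, let $\nu_a$ have density $1+q(\langle a,x\rangle)$ with respect to $\gamma$, and let $P_a=\{\langle a,x\rangle\le B\}$. Then $\nu_a$ is log-concave and $\nu_a(P_a)=1$. The sample distribution $\mu_a$ has density $1+J_a$ with respect to $\gamma$, where $J_a(x)=J(\langle a,x\rangle)$.

**A query detects few directions.** Choose a set $\mathcal A$ of $e^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Random unit vectors have this property. For distinct $a,a'\in\mathcal A$, the Hermite expansion gives $|\mathbb E_\gamma J_aJ_{a'}|\le d^{-k/4}$.

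Put $\tau=2d^{-k/8}$. Suppose a query $\phi$ has $\mathbb E_\gamma\phi J_a>\tau$ for $M$ directions. Summing over them and applying Cauchy–Schwarz gives $M^2\tau^2\le M+M^2d^{-k/4}$, so $M\le2/\tau^2$. The same holds for $-\phi$. Thus the answer $\mathbb E_\gamma\phi$ is within $\tau$ of $\mathbb E_{\mu_a}\phi$ for all but $4/\tau^2=e^{o(\sqrt d)}$ directions.

**Contradiction.** Suppose the algorithm makes fewer than $e^{c\sqrt d}$ queries, each of tolerance at least $\tau$. Answer every query by its Gaussian expectation. These answers are valid for $\nu=\gamma$ and $P=\mathbb R^d$. Hence $\gamma(Q^c)\le\epsilon$ with probability at least $2/3$.

For uniform $a\in\mathcal A$, all answers are also valid for $\mu_a$ with probability at least $0.9$. So $\nu_a(Q\setminus P_a)\le\epsilon$ with probability at least $2/3-0.1$. Outside $P_a$, the measure $\nu_a$ equals $\gamma$ and has mass $3\epsilon$. This second event therefore implies $\gamma(Q^c)\ge2\epsilon$. The two events are disjoint, but their probabilities sum to more than $1$. ∎

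## D. Proof for Lemma 6 (Gaussian Comparison)

**The isotropic case.** Suppose first that $\mathbb EZ=0$ and $\mathrm{Cov}(Z)=I$. By (F3), $0$ is interior to $K$. Thus $\phi=\|\cdot\|_K$ is convex, subadditive and Lipschitz.

Run the localization process (F6), with measures $\mu_s$, means $a_s$ and covariances $A_s$. Put $s_0=c/\log^2d\le1/16$ and define

$$\tau=s_0\wedge\inf\{s:\|A_s-I\|_{\rm op}\ge1/2\ \text{ or }\ \mu_s(K)\le0.8\}.$$

By continuity, $\mu_\tau(K)\ge0.8>1-1/e$. So $a_\tau\in K$ by (F3).

We claim that $\mathbb P(\tau<s_0)\le1/4$. Optional stopping and Markov's inequality give $\mathbb P(\mu_\tau(K)\le0.8)\le0.05$. It remains to control the covariance.

Fix $s\le\tau$ and a unit vector $v$. Let $Y$ be a centered sample of $\mu_s$ and put $H=\mathbb E[\langle v,Y\rangle YY^\top]$. By symmetry of the third moment, $\sum_i|H_{i,s}v|^2=\|H\|_F^2$. Using $A_s\preceq2I$ and (F5),

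$$\|H\|_F^2=\mathbb E[\langle v,Y\rangle\,Y^\top HY]\le\sqrt{2\,\mathrm{Var}(Y^\top HY)}\le C\sqrt{\log d}\,\|H\|_F.$$

Hence $\sum_iH_{i,s}^2\preceq\beta I$ with $\beta=C\log d$.

Let $M_s=\int_0^s\sum_iH_{i,r}\,dW_{i,r}$. For symmetric $X$ and $H$, the second derivative of $\mathrm{tr}\,e^X$ in direction $H$ is at most $\mathrm{tr}(e^XH^2)$. To see this, diagonalize $X$ and use $(e^x-e^y)/(x-y)\le(e^x+e^y)/2$. Itô's formula then gives $\mathbb E\,\mathrm{tr}\,e^{\pm\lambda M_\tau}\le d\,e^{\lambda^2\beta s_0/2}$. Choosing $\lambda=1/(4\beta s_0)$, we obtain

$$\mathbb P(\|M_\tau\|_{\rm op}\ge1/4)\le2d\,e^{-1/(32\beta s_0)}\le0.1$$

when $c$ is small. Since $\|A_\tau-I-M_\tau\|_{\rm op}\le4s_0\le1/4$, the claim follows.

Now let $\bar A_s=A_s$ before $\tau$ and $\bar A_s=I$ afterwards. Set $X_s=\int_0^s\bar A_r\,dW_r$. The function

$$U(s,x)=\mathbb E\,\phi\big(x+\tfrac12\sqrt{s_0-s}\;g\big)$$

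is convex in $x$ and has bounded gradient in $x$. For $s<s_0$, the drift of $U(s,X_s)$ is $\frac12\mathrm{tr}[(\bar A_s^2-I/4)\nabla^2U]\ge0$. Letting $s\uparrow s_0$ yields

$$\mathbb E\phi(X_{s_0})\ge U(0,0)=\tfrac12\sqrt{s_0}\;\mathbb E\phi(g).$$

On the other hand, $X_{s_0}=a_\tau+(W_{s_0}-W_\tau)$ and $\phi(a_\tau)\le1$. By the strong Markov property,

$$\mathbb E\phi(X_{s_0})\le1+\mathbb P(\tau<s_0)\sqrt{s_0}\;\mathbb E\phi(g).$$

Combining the two bounds gives $\mathbb E\phi(g)\le4/\sqrt{s_0}\le C\log d$.

**The whitened case.** Let $\bar z=\mathbb EZ$ and $\Sigma=\mathrm{Cov}(Z)$. The isotropic case gives $\mathbb E\|\Sigma^{1/2}g\|_{K-\bar z}\le C\log d$. Since $\Sigma\succeq I/2$, Jensen's inequality gives $\mathbb E\|g\|_{K-\bar z}\le\sqrt2\,C\log d$.

By (F3) and (1), every unit $v$ satisfies

$$\mathbb P(\langle v,Z-\bar z\rangle>1/5)\ge1/e-\sqrt2/5>0.01.$$

So $K$ contains the ball of radius $1/5$ around $\bar z$. In particular, $0$ is interior to $K$ and $-\bar z\in K$. If $\bar z+x\in K$, convexity then gives $x/2\in K$. Hence $\|x\|_K\le2\|x\|_{K-\bar z}$, which completes the proof. ∎

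## E. Standard Facts on Log-Concave Measures

**(F1) Closure** [25]. Log-concavity is preserved by invertible affine maps, by restriction to convex sets, and by integrating out variables (Prékopa's theorem).

**(F2) Tails and densities** [25]. A real log-concave random variable $U$ satisfies $\mathbb P(|U|>u\sqrt{\mathbb EU^2})\le e^{1-u}$, and its density is at most $1/\sqrt{\mathrm{Var}\,U}$. A log-concave probability density on $\mathbb R^2$ with identity covariance is bounded by an absolute constant.

**(F3) Grünbaum's inequality** [25]. Every halfspace containing the mean of a log-concave distribution has probability at least $1/e$.

**(F4) Whitening.** With $Cd^2$ samples, whitening succeeds with probability $0.99$. Indeed, by affine equivariance we may assume mean $0$ and covariance $I$. By (F2) the fourth moments are bounded, so $n$ samples give $\mathbb E|\hat x|^2=d/n$ and $\mathbb E\|\frac1n\sum_ix_ix_i^\top-I\|_F^2\le Cd^2/n$. Markov's inequality finishes the argument.

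**(F5) Poincaré inequality** [20]. For a log-concave random vector $Y$ in $\mathbb R^d$, $d\ge2$, and a locally Lipschitz function $\phi$,

$$\mathrm{Var}\,\phi(Y)\le C\log d\;\|\mathrm{Cov}(Y)\|_{\rm op}\;\mathbb E|\nabla\phi(Y)|^2.$$

**(F6) Stochastic localization** [12, 14]. For each log-concave probability measure $\mu_0$, there is a process of log-concave probability measures $\mu_s$ driven by a standard Brownian motion $W_s$. For every Borel set $K$, $\mu_s(K)$ is a continuous martingale. The mean and covariance satisfy

$$da_s=A_s\,dW_s,\qquad dA_s=\sum_iH_{i,s}\,dW_{i,s}-A_s^2\,ds,$$

where $H_{i,s}=\int(x-a_s)_i\,(x-a_s)(x-a_s)^\top\,d\mu_s(x)$.
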